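# MOMENT THRESHOLDS FOR UNILATERAL IMPORTANCE SAMPLING OF GIBBSIAN IMAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The partition function of a positive, homogeneous, second-order Gibbs random field can be estimated by sampling from its closest unilateral approximation in relative entropy. We ask whether the exponential growth rate of the relative variance tends to zero as the radius $r$ of the sampler's half-plane window increases. For attractive fields, including the Ising model, we show that it is $O(1/r)$ at every temperature. The second moment is the highest for which such a result holds: for each $\alpha>2$, the growth rate of the $\alpha$-th moment stays bounded away from zero for a sufficiently cold Ising model with free boundary. For a three-state Potts model with free boundary and arbitrarily weak chirality, the variance itself fails. At sufficiently low temperatures, its growth rate exceeds that of brute-force summation for every $r$, although the relative entropy per site tends to zero. An averaged sampler with the same window avoids this failure.

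## 1. INTRODUCTION

Likelihood calculations for a *Gibbs random field* (GRF) require its partition function. Potamianos and Goutsias [1] estimate this quantity by importance sampling from a unilateral field, and measure complexity by the exponential growth rate of the relative variance. Their *Method 1* draws each pixel from its conditional distribution given three earlier neighbors, a choice which minimizes relative entropy [1], [2]. On the evidence of simulations, they conclude that the method works well at all temperatures.

We ask whether this conclusion can be guaranteed by giving the sampler a large enough window. In relative entropy it can, by the classical formula for entropy as a conditional entropy given the past [3]. The variance, however, also depends on very unlikely images. Under strong spatial mixing these cause no difficulty, because the conditional probabilities converge uniformly [4], [5, Proposition 2.14]. This condition excludes phase coexistence. In that regime, convergence has been proved for particular models at special configurations [6], and conditioning on a line of the Ising model is known to produce discontinuities [7]. It is also known that rare samples can spoil natural importance samplers in other settings [8]. To our knowledge, neither convergence nor failure of the variance exponent has been established for growing windows at phase coexistence.

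Section 2 sets up the problem. Section 3 proves convergence for attractive GRF's, with no mixing assumption. Section 4 proves failure for chiral Potts models with free boundary at low temperatures, and shows that the critical moment of the Ising model tends to two as the temperature tends to zero. Section 5 gives a sampler whose exponents tend to zero uniformly in the temperature, and Section 6 concludes the paper.

## 2. UNILATERAL SAMPLERS AND THEIR MOMENT EXPONENTS

Let $\Lambda=\{1,\dots,M\}\times\{1,\dots,N\}$. Sites $v=(i,j)$ are scanned row by row, from left to right, with the row index $i$ increasing downward. Each site takes values in a set $E$ with $R\ge2$ elements. The GRF $\mathbf H$ has distribution

$$\pi(\mathbf h)=\frac{A(\mathbf h)}{Z},\qquad A(\mathbf h)=\prod_{(i,j)\in\Lambda}\sigma(h_{ij},h_{i-1,j},h_{i-1,j-1},h_{i,j-1}).\tag{1}$$

The *local transfer function* (LTF) $\sigma$ is positive and depends on the temperature $T$. In the first row and column, it is replaced by fixed positive functions of the arguments that lie in $\Lambda$. We set $\Omega=\ln(\max\sigma/\min\sigma)$.

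For $r\ge1$, the *window* $W_r$ consists of the sites of $[-r,r]^2$ that precede the origin:

$$W_r=\{(i,j):-r\le i\le-1,\ |j|\le r\}\cup\{(0,j):-r\le j\le-1\}.$$

We write $W_0=\{(-1,-1),(-1,0),(0,-1)\}$ for the window of [1]. A site $v$ is *interior* if $v+[-r-1,r+1]^2\subset\Lambda$. A *unilateral field of order $r$* has distribution $P(\mathbf h)=\prod_v\tau_v(h_v)$. At interior sites $\tau_v(x)=\tau(x\mid\mathbf h_{v+W_r})$ for a single positive transition probability $\tau$, and elsewhere $\tau_v(x)=1/R$.

Method 1 of order $r$ uses the field $P_r^*$ with

$$\tau_r^*(x\mid\eta)=\frac{\sum_v Pr[H_v=x,\ \mathbf H_{v+W_r}=\eta]}{\sum_v Pr[\mathbf H_{v+W_r}=\eta]},\tag{2}$$

where the sums run over interior sites. This field minimizes $\sum_{\mathbf h}\pi\ln(\pi/P)$ among unilateral fields of order $r$. Since (2) is an average of conditional probabilities of one site given all others,

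$$\tau_r^*\ge e^{-4\Omega}/R.\tag{3}$$

For $\alpha\ge1$, define

$$D^{(\alpha)}(\pi,P)=\frac1{MN}\ln\sum_{\mathbf h}\left[\frac{\pi(\mathbf h)}{P(\mathbf h)}\right]^\alpha P(\mathbf h),\tag{4a}$$

$$D_r^{(\alpha)}(T)=\limsup_{M,N\to\infty}D^{(\alpha)}(\pi,P_r^*).\tag{4b}$$

These are multiples of Rényi divergence rates [9]. They are nonnegative and nondecreasing in $\alpha$.

The mean of $A/P$ over $K$ independent samples from $P$ is an unbiased estimator of $Z$, with relative variance $[\exp(MN\,D^{(2)}(\pi,P))-1]/K$. Thus $D^{(2)}$ is the complexity measure of [1], and the value $\ln R$ corresponds to summing over all images. Our lower bounds concern this measure, and hence the mean square error. They are not lower bounds on the sample size needed for accuracy in probability, which is tied to relative entropy [10].

Let $r\ge1$ and $n=r+1$. A *block* is an $n\times n$ square $B$ of interior sites, and its *ring* consists of the $4n+4$ surrounding sites. Let $\pi_B^\zeta$ be the distribution on $B$ given values $\zeta$ on the ring. For $v\in B$, let $p_v^\zeta(x)$ be the probability under $\pi_B^\zeta$ that $H_v=x$, given the values of $\mathbf h$ at the earlier sites of $B$.

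**Lemma 1:** For every $\mathbf h$ and every $v\in B$, the distribution $\tau_r^*(\cdot\mid\mathbf h_{v+W_r})$ is a convex combination of the distributions $p_v^\zeta$.

*Proof:* By (2), it is a convex combination of the distributions $Pr[H_u=\cdot\mid\mathbf H_{u+W_r}=\mathbf h_{v+W_r}]$, with $u$ interior. The square $B'=B+u-v$ and its ring lie in $\Lambda$. The window $u+W_r$ meets $B'$ exactly in the sites of $B'$ that precede $u$. Conditioning further on all sites outside $B'$, and using homogeneity, gives the claim. ∎

Below, constants in terms $O(M+N)$ may depend on the model, $T$, $r$ and $\alpha$, but not on $\mathbf h$.

## 3. METHOD 1 FOR ATTRACTIVE GRF MODELS

We call a GRF *attractive* if $E$ can be totally ordered at each site so that

$$\pi(\mathbf h\vee\mathbf h')\,\pi(\mathbf h\wedge\mathbf h')\ge\pi(\mathbf h)\,\pi(\mathbf h')\quad\text{for all }\mathbf h,\mathbf h'.\tag{5}$$

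Examples are image models whose pair energies are convex functions of gray-level differences. Every homogeneous binary nearest-neighbor model is also attractive, after reversing the order on alternate rows or columns if necessary.

**Theorem 1:** For every attractive GRF of the form (1), every $T>0$ and every $r\ge1$,

$$D_r^{(2)}(T)\le\frac{12\,\Omega}{r+1}.$$

The idea is to replace the two factors $\pi$ in the second moment by two different fields, which lie on opposite sides of the sampler. The one-site inequality (7) below is standard in one-sided sequential testing [11, Proposition 3].

*Proof:* Tile $\Lambda$ by disjoint blocks, leaving $O(M+N)$ sites uncovered. Let $\tau_v$ denote the factors of $P_r^*$. A superscript $+$ or $-$ denotes the largest or smallest ring configuration.

Property (5) passes to marginals [12]. Apply it to the marginal on $v$, the earlier sites of its block, and the ring. For every $\zeta$ and all $x\ge x'$, this gives

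$$p_v^+(x)\,p_v^\zeta(x')\ge p_v^+(x')\,p_v^\zeta(x).\tag{6}$$

Inequality (6) is linear in $p_v^\zeta$, so by Lemma 1 it holds with $\tau_v$ in place of $p_v^\zeta$. Hence $p_v^+/\tau_v$ is nondecreasing in $x$. In the same way, $p_v^-/\tau_v$ is nonincreasing. Both ratios have mean one under $\tau_v$. Oppositely monotone functions of one variable have nonpositive covariance, and so

$$\sum_{x\in E}\frac{p_v^+(x)\,p_v^-(x)}{\tau_v(x)}\le1.\tag{7}$$

At uncovered sites set $p_v^\pm=\tau_v$, so that (7) holds there too. Define

$$P^\pm(\mathbf h)=\prod_{v\in\Lambda}p_v^\pm(h_v)=\prod_B\pi_B^\pm(\mathbf h_B)\prod_{v\text{ uncovered}}\tau_v(h_v).$$

Each $p_v^\pm$ depends only on earlier sites, so $P^\pm$ are probability distributions. Summing out the sites from last to first, and using (7) each time, we obtain

$$\sum_{\mathbf h}\frac{P^+(\mathbf h)\,P^-(\mathbf h)}{P_r^*(\mathbf h)}\le1.\tag{8}$$

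It remains to compare $\pi$ with $P^\pm$. In their ratio, the LTF's of all $2\times2$ squares contained in a block cancel. At most $2MN/n+O(M+N)$ factors remain in $\pi$, and $4n$ remain in each $\pi_B^\pm$. Together with (3), this shows that the maximum and minimum of $\ln(\pi/P^\pm)$ differ by at most $6\Omega MN/n+O(M+N)$. The minimum is nonpositive, since both distributions sum to one. Therefore,

$$\pi(\mathbf h)^2\le P^+(\mathbf h)P^-(\mathbf h)\exp[12\,\Omega MN/n+O(M+N)].$$

The theorem now follows from (8). ∎

The proof also covers the posterior of an attractive GRF observed through independent pixel noise with positive transition probabilities. In that case we take $\tau_v$ to be the posterior conditional distribution at $v$ given its window, without the spatial average in (2). Single-site factors preserve (5) and cancel from $\pi/P^\pm$ inside blocks. Thus the same bound applies to both partition functions in the likelihood of a noisy image.

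## 4. METHOD 1 FOR CHIRAL POTTS MODELS

Let $E=\mathbb Z/R\mathbb Z$ and $1\le\lambda\le R-1$. Define

$$d(a,a')=\min\{(a'-a)\bmod R,\ \lambda\},$$

with residues taken in $\{0,\dots,R-1\}$. We consider $A(\mathbf h)=\exp(-U(\mathbf h)/T)$, where

$$U(\mathbf h)=\sum d(h_{i-1,j},h_{ij})+\sum\mathbf 1[h_{i,j-1}\ne h_{ij}].\tag{9}$$

The sums run over the nearest-neighbor pairs, or *bonds*, inside $\Lambda$, so the boundary is free. For $\lambda=1$ this is the Potts model, and for $R=2$ it is the Ising model. For $R=3$ it is a chiral clock model of Ostlund and Huse [13], [14].

The energy is unchanged when a constant is added to all sites, and $1\le Z\le R^{MN}$. Both bond costs satisfy the triangle inequality. With $\ell=1+\lambda$, we have $2\le\ell\le R$ and

$$d(a,a')+d(a',a)\ge\ell\quad\text{for }a\ne a',\tag{10}$$

with equality when $a'=a\pm1$.

**Theorem 2:** Consider model (9). Let $\alpha>1$ and $\gamma=(\alpha-1)\lambda-1$.

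(a) If $\gamma>0$, there are constants $c>0$ and $C$, depending only on $R,\lambda,\alpha$, such that
$$D_r^{(\alpha)}(T)\ge c/T-C\quad\text{for all }r\ge0\text{ and }T>0.$$

(b) If $\gamma>0$, then for every $\varepsilon>0$ there are $r_\varepsilon$ and $C_\varepsilon$ such that
$$D_r^{(\alpha)}(T)\ge(\gamma-\varepsilon)/T-C_\varepsilon\quad\text{for all }r\ge r_\varepsilon\text{ and }T>0.$$

(c) If $\alpha\le2$, then
$$D_r^{(\alpha)}(T)\le\max\{\gamma,0\}/T+\alpha\ln R\quad\text{for all }r\ge0\text{ and }T>0.$$

For the variance, $\gamma=\lambda-1$. Hence, for any $\lambda>1$, there is a temperature below which $D_r^{(2)}(T)>\ln R$ for all $r$ simultaneously. By Theorem 1, three states is the fewest for which a nearest-neighbor model can behave in this way. Taking $\lambda=R-1$ shows that every moment of order $\alpha>R/(R-1)$ can fail with $R$ states. In particular, no order $\alpha>1$ gives convergence for all GRF's.

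The cause is an image made of thin horizontal stripes. The sampler sees a new stripe starting, but the top of its window suggests that the surrounding image has the old value. It therefore charges for the step back as well, and assigns cost $1+\lambda$ to a step whose true cost is $1$. We prove this by a version of the Peierls contour argument whose constants do not depend on $r$.

Fix an interior site $v$, use coordinates centered at $v$, and write $W$ for its window. Let $\eta$ be a pattern on $W$ with $\eta_{(-1,0)}=0$. Let $\mathcal G$ be the set of images that vanish on $W$. For $\mathbf g\in\mathcal G$, let $\mathbf g^\eta$ be obtained by substituting $\eta$ on $W$, and set

$$V(\mathbf g)=U(\mathbf g^\eta)-U(\mathbf 0^\eta).$$

Given $\mathbf H_W=\eta$, the probability of $\mathbf g^\eta$ is proportional to $e^{-V(\mathbf g)/T}$.

A bond is *broken* if $\mathbf g$ differs at its ends. Two bonds are adjacent if they are sides of a common unit square. A *contour* is a connected component of broken bonds. Let $\mathcal C$ consist of those $\mathbf g\in\mathcal G$ that have $g_v=1$ and exactly one contour.

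A *wall bond* has exactly one end in $W$. Let $L(\mathbf g)$ be the number of broken bonds, and $L_W(\mathbf g)\le6r+8$ the number of broken wall bonds. Unbroken bonds contribute zero to $V$. Broken wall bonds contribute at least $-\lambda$, and other broken bonds at least $1$. Hence

$$V\ge L-\ell L_W.\tag{11}$$

**Lemma 2:** Let $\kappa\ge1$. Suppose that, for every grid and every interior $v$, each $\mathbf g\in\mathcal C$ that is constant on the border of $\Lambda$ satisfies

$$V(\mathbf g)\ge\ell,\qquad L_W(\mathbf g)\le\kappa V(\mathbf g).\tag{12}$$

Then, with $b=(1+R\kappa)\ln(72R)$,

$$\limsup_{M,N\to\infty}\tau_r^*(1\mid\eta)\le e^{\ell(b-1/T)}.$$

*Proof:* Let $\mathbf g\in\mathcal G$ have $g_v=1$. The bond above $v$ is broken, and we call its contour $\Gamma$. Keep the increments of $\mathbf g$ on $\Gamma$ and set all other increments to zero. The result sums to zero around each unit square, since $\Gamma$ contains all or none of that square's broken sides. It is therefore the increment field of a unique $\mathbf g_\Gamma\in\mathcal C$.

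The contribution of a bond to $V$ depends only on its increment, and $\mathbf g_\Gamma$ and $\mathbf g-\mathbf g_\Gamma$ have disjoint sets of broken bonds. Thus $V(\mathbf g)=V(\mathbf g_\Gamma)+V(\mathbf g-\mathbf g_\Gamma)$. The map $\mathbf g\mapsto(\mathbf g_\Gamma,\mathbf g-\mathbf g_\Gamma)$ into $\mathcal C\times\mathcal G$ is injective, so

$$Pr[H_v=1\mid\mathbf H_W=\eta]\le\sum_{\mathbf g\in\mathcal C}e^{-V(\mathbf g)/T}.\tag{13}$$

Assume that $v$ is at distance at least $2R(6r+8)$ from the border. If $\mathbf g\in\mathcal C$ is not constant on the border, its contour reaches the border. Then $L\ge2R(6r+8)$, and (11) gives $V\ge R(6r+8)$. Hence (12) holds on all of $\mathcal C$, and (11) gives $L\le(1+R\kappa)V$ there.

Each bond is adjacent to at most six others. By traversing a spanning tree, we see that at most $36^L$ connected sets of $L$ bonds contain a given bond. Thus at most $(36R)^L$ members of $\mathcal C$ have $L$ broken bonds, and

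$$\sum_{\mathbf g\in\mathcal C}e^{-bV(\mathbf g)}\le\sum_{L\ge1}2^{-L}=1.$$

If $1/T\ge b$, the inequality $V\ge\ell$ now bounds the probability in (13) by $e^{\ell(b-1/T)}$. If $1/T<b$, this bound is trivial.

Finally, $Pr[\mathbf H_{v+W_r}=\eta]$ is bounded below independently of $v$, $M$ and $N$. The $O(M+N)$ sites near the border therefore have vanishing weight in (2). ∎

We apply Lemma 2 to two test images, with values taken modulo $R$. In each we single out some *active* sites.

*Wide stripes.* For $r\ge0$, let $h_{ij}=\lfloor i/(r+1)\rfloor$. An interior site is active if $r+1$ divides $i$.

*Thin stripes.* Let $k\ge4$, $r\ge8R$ and $m=R\lfloor(r-1)/R\rfloor$. Call row $i$ *rising* if $i\bmod(r-1)<m$, and call column $j$ *marked* if $k$ divides $j$. Let $t_i$ be the number of rising rows among $1,\dots,i$, modulo $R$. This sequence has period $r-1$. Set

$$h_{ij}=t_i-\mathbf 1[j\text{ is marked}].$$

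An interior site is active if its row is rising and its column is unmarked. The marked columns will make it costly for a contour to run along the bottom of the window.

At an active site of either image, subtract the value of the site above from the whole image. The active site then has value $1$. Let $\eta$ be the resulting window pattern.

**Lemma 3:** At every active site, $\eta$ satisfies the hypothesis of Lemma 2, with $\kappa=6r+8$ for wide stripes and $\kappa=7k$ for thin stripes.

*Proof:* Let $\mathbf g\in\mathcal C$ equal $s$ on the border. Each wall bond starts a straight *ray* from $W$ to the border. Different rays share no bonds, and bonds on no ray contribute nonnegatively to $V$. Suppose a ray starts at a site where $\eta=a$. By the triangle inequality, its contribution to $V$ is at least

$$\begin{cases}d(s,a)-d(0,a)&\text{if it goes up},\\ d(a,s)-d(a,0)&\text{if it goes down},\\ \mathbf 1[a=0]-\mathbf 1[a=s]&\text{if it is horizontal}.\end{cases}\tag{14}$$

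*Case 1: $s\ne0$.* In both images, the top row of the window agrees with the row just above $v$. For thin stripes this follows from the period $r-1$. Adding the upward and downward rays in each column, and using (10), (14) and the triangle inequality, we obtain the following bounds. Here $j$ is measured from $v$, and all columns of the wide stripes count as unmarked.

| Column | Top and bottom values of $\eta$ | Lower bound on contribution |
|---|---|---|
| unmarked, $j\ge0$ | $0,\ 0$ | $d(s,0)+d(0,s)\ge\ell$ |
| unmarked, $j<0$ | $0,\ 1$ | $d(1,s)+d(s,0)-d(1,0)\ge0$ |
| marked, $j<0$ | $-1,\ 0$ | $d(0,s)+d(s,-1)-d(0,-1)\ge0$ |
| marked, $j\ge0$ | $-1,\ -1$ | $-d(0,-1)-d(-1,0)=-\ell$ |

For wide stripes, the horizontal rays contribute at least $2$ in each window row above $v$, and at least $-2$ in the row of $v$. Hence $V\ge\ell$, and (12) follows from $L_W\le6r+8$.

For thin stripes, at most $r/k+1$ of the columns $0,\dots,r$ are marked. The vertical rays therefore contribute at least $\ell(r-2r/k-1)\ge r-2$. The $r-1$ rows just above $v$ contain $m$ rising rows. In any fixed column these take every value equally often, so their bounds in (14) sum to zero. At most $R+1$ further horizontal rays remain on each side. Thus

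$$V\ge r-2-2(R+1)\ge r/2\ge\ell,\qquad L_W\le7r\le14V.$$

*Case 2: $s=0$.* By (14), every ray contributes nonnegatively. Call a downward ray *anchored* if it starts at a site where $\eta=0$. An anchored ray that contains a broken bond leaves the value $0$ and returns to it, so it contributes at least $\ell$ by (10). The downward ray through $v$ is of this kind. Hence $V\ge\ell$, which completes the proof for wide stripes.

For thin stripes, the anchored rays lie in the marked columns with $j<0$ and in the unmarked columns with $j\ge0$. Any $k$ consecutive columns in $[-r,r]$ contain one. Let $J\subset[-r,r]$ be the maximal interval of columns, containing $0$, whose downward rays all contain a broken bond. Then

$$V\ge\ell\max\{1,\lfloor|J|/k\rfloor\}\ge|J|/k.$$

It remains to show that $L_W\le7|J|$. If $J$ contains $-r$ or $r$, then $|J|\ge r+1$, and this follows from $L_W\le6r+8$.

Otherwise, the two downward rays flanking $J$ are unbroken. Join them by a path along the lower edge of $W$, where $\mathbf g=0$. This gives a path of unbroken bonds with both ends on the bottom border. The contour is connected and contains the bond above $v$, so it stays in the region enclosed by this path. The only wall bonds available to it are the $|J|$ downward ones and the bond to the left of $v$. Hence $L_W\le|J|+1\le7|J|$. ∎

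*Proof of Theorem 2:* Keep only the term of one test image in (4a). Let $f$ be its limiting fraction of active sites, and $\bar u$ its limiting energy per site. Apply Lemmas 2 and 3 at the active sites, where only finitely many patterns occur, and use $\tau_v\le1$ elsewhere. Since $Z\le R^{MN}$, we obtain

$$D_r^{(\alpha)}(T)\ge\frac{(\alpha-1)\ell f-\alpha\bar u}{T}-(\alpha-1)\ell b-\alpha\ln R.\tag{15}$$

For thin stripes,

$$f=\frac m{r-1}\left(1-\frac1k\right),\qquad\bar u=\frac m{r-1}+\frac2k,\tag{16}$$

and $b$ depends only on $k$ and $R$. As $k,r\to\infty$, the coefficient of $1/T$ in (15) tends to $(\alpha-1)\ell-\alpha=\gamma$. Fixing a large $k$ proves (b).

For wide stripes, $f=\bar u=1/(r+1)$, and the coefficient is $\gamma/(r+1)$. Use (b) with $\varepsilon=\gamma/2$ for large $r$, and wide stripes for the finitely many remaining $r$. This proves (a).

For (c), let $y,y',\omega,\omega'$ be the values above, below, to the left and to the right of an interior site. Whatever its value, its four bonds have energy at least $d(y,y')+\mathbf 1[\omega\ne\omega']$. By the triangle inequality, their energy at value $x$ exceeds this by at most $d(y,x)+d(x,y)+2\cdot\mathbf 1[x\ne\omega]$. Averaging over the sites outside the window gives

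$$\tau_r^*(x\mid\eta)\ge R^{-1}\exp\{-(d(y,x)+d(x,y)+2\cdot\mathbf 1[x\ne\omega])/T\}.$$

At each interior site, therefore,

$$\sigma^\alpha(\tau_r^*)^{1-\alpha}\le R^{\alpha-1}\exp\left\{\frac{(\alpha-1)d(x,y)-d(y,x)+(\alpha-2)\mathbf 1[x\ne\omega]}{T}\right\}.$$

For $\alpha\le2$ this is at most $R^{\alpha-1}e^{\max\{\gamma,0\}/T}$. Multiplying over sites, summing over the $R^{MN}$ images, and using $Z\ge1$ proves (c). ∎

This model reverses the ranking of samplers observed in [1]. Uniform sampling always has $D^{(2)}\le\ln R$. *Method 2* of [1] normalizes $\sigma$ over its first argument. For (9), the normalizing sum is at most $1+(R-1)e^{-1/T}$, and $A/P$ is the product of these sums, up to boundary factors. Since $Z\ge1$, its variance exponent is at most $(R-1)e^{-1/T}$. Thus, for $\lambda>1$ and $T\to0$, the exponent of Method 2 tends to zero while that of Method 1 tends to infinity.

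We now combine Theorems 1 and 2 for the Ising model, whose critical temperature in the units of (9) is $T_c=1/\ln(1+\sqrt2)$. Define the *critical moment*

$$\alpha_c(T)=\sup\{\alpha\ge1:\lim_{r\to\infty}D_r^{(\alpha)}(T)=0\}.$$

**Corollary 1:** For the Ising model with free boundary, $\alpha_c(T)\ge2$ for all $T>0$, and $\alpha_c(T)=+\infty$ for $T\ge T_c$. Furthermore,

$$\alpha_c(T)=2+O(\sqrt T)\quad\text{as }T\to0.$$

*Proof:* The first claim follows from Theorem 1.

For the last claim, take $R=\ell=2$ and $2<\alpha\le3$ in (15) and (16). With an absolute constant $C_1$,

$$\liminf_{r\to\infty}D_r^{(\alpha)}(T)\ge\frac{\alpha-2-10/k}{T}-C_1k.$$

For small $T$, choose $k=\lceil T^{-1/2}\rceil$. The right side is then positive whenever $\alpha>2+(10+2C_1)\sqrt T$.

The claim for $T\ge T_c$ follows from known results. Write the values as $\pm1$, and let $\mu_r$ be the mean central spin of $[-r,r]^2$ with plus boundary values. For $T\ge T_c$ there is no spontaneous magnetization [15], so $\mu_r\to0$. Ding, Song and Sun [16, Theorem 1.1] prove that, in an Ising ferromagnet, the difference between the means of a spin under plus and minus boundary values is largest at zero external field. They allow infinite fields, that is, conditioning on other spins.

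It follows, by monotonicity, that once the window is given, the sites outside $v+[-r,r]^2$ can change a conditional probability at $v$ by at most $\mu_r$. Hence $\tau_r^*$ is within $\mu_r$ of the conditional probability given all earlier sites. By (3) and the chain rule,

$$\pi/P_r^*\le(1+Re^{4\Omega}\mu_r)^{MN}e^{O(M+N)}.$$

Therefore $D_r^{(\alpha)}(T)\to0$ for every $\alpha$. ∎

## 5. AN ALTERNATIVE UNILATERAL SAMPLER

The failure in Theorem 2 comes from the choice (2), since a good sampler with the same window always exists. Its construction uses the familiar mixture device of universal coding, followed by an average over block positions.

Let $r\ge1$, and let $S$ be a block, of side $n=r+1$. Define

$$\rho=R^{-(4n+4)}\sum_\zeta\pi_S^\zeta.$$

For $u\in S$, let $\rho_u(x\mid\eta)$ be the probability under $\rho$ of the value $x$ at $u$, given the earlier sites of $S$. Their values are read from a pattern $\eta$ placed on $u+W_r$. Let $\bar P_r$ be the unilateral field of order $r$ with

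$$\bar\tau_r(x\mid\eta)=\frac1{n^2}\sum_{u\in S}\rho_u(x\mid\eta).\tag{17}$$

**Theorem 3:** For every GRF of the form (1), every $T>0$ and every $r\ge1$,

$$\limsup_{M,N\to\infty}\frac1{MN}\max_{\mathbf h}\ln\frac{\pi(\mathbf h)}{\bar P_r(\mathbf h)}\le\frac{4\ln R}{r}.$$

*Proof:* Consider the $n^2$ translates of the tiling of $\mathbb Z^2$ by $n\times n$ squares. Let $\mathcal B_q$ be the set of blocks in the $q$-th tiling. Given the values on any other blocks of $\mathcal B_q$, the distribution on a block $B$ is a mixture of the $\pi_B^\zeta$. It is therefore at most $R^{4n+4}\rho$. By the chain rule,

$$\pi(\mathbf h)\le R^{(4n+4)MN/n^2}\prod_{B\in\mathcal B_q}\rho(\mathbf h_B)\quad\text{for every }q.\tag{18}$$

As $q$ varies, each site occupies each position in its square exactly once. Bound the arithmetic mean in (17) below by the geometric mean, and multiply over sites. This gives

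$$\bar P_r(\mathbf h)\ge e^{-O(M+N)}\prod_q\Big[\prod_{B\in\mathcal B_q}\rho(\mathbf h_B)\Big]^{1/n^2}.$$

The theorem follows from (18), since $(4n+4)/n^2\le4/r$. ∎

The $\alpha$-th moment exponent of $\bar P_r$ is therefore at most $4(\alpha-1)(\ln R)/r$, uniformly in the temperature. Since $P_r^*$ minimizes relative entropy, its relative entropy per site is asymptotically at most $4(\ln R)/r$. This holds in particular for the models of Theorem 2.

## 6. CONCLUSIONS

Enlarging the window drives the variance exponent of Method 1 to zero for attractive GRF's at every temperature. The Ising model shows that this statement extends to no higher moment. For cold chiral Potts models with free boundary, the variance exponent exceeds the brute-force value for every window $W_r$, although the averaged sampler makes it arbitrarily small.

Our lower bounds use the free boundary, which leaves the surrounding phase to be inferred from the window, and we make no claim about them for fixed boundary values. We have not determined whether $\alpha_c(T)$ is finite at every $T<T_c$, or whether the exponents of model (9) with $R\ge3$ tend to zero for $1<\alpha\le1+1/\lambda$.
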